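# Robust Multiperiod Pricing on Resource Networks: An Exact Formulation and a Complexity Dichotomy for Independent Linear Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the max-min pricing model of Thiele (2005), in which demand deviations lie in intervals and a budget limits their use of each resource. Its reference-price reformulation is exact and convex for one resource and additive uncertainty, but the convex version for several resources is only conservative. We determine how far exact tractability extends. Call the set of resources used by a product its *route*, and let $\tau$ be the least number of routes whose removal leaves the others pairwise disjoint. We show that the exact problem is recovered by placing surcharges on at most $\tau$ resources. For additive uncertainty, linear demand and fixed $\tau$, this gives an exact polynomial-time algorithm when demands are independent, and an approximation scheme with additive error under arbitrary cross-price effects. The numbers of products, resources and periods are unrestricted. For multiplicative uncertainty and independent linear demands, we give an exact polynomial-time algorithm when the number of routes is fixed. Both conditions are best possible. On any class of networks closed under deleting products and resources, the problem with independent linear demands is NP-hard whenever the relevant parameter is unbounded on the connected members of the class.

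## 1 Introduction

A seller who fixes prices for a whole season rarely knows the distribution of demand. Robust optimization replaces this distribution with a set of scenarios and maximizes the revenue of the worst one. Thiele [17] proposed a set that bounds the amount of each resource consumed by deviations from nominal demand. Her main result, Theorem 2.2 of [17], states that with one resource and additive uncertainty the max-min problem is a convex program with one extra variable, the reference price.

Beyond that case the question has remained open. With several resources, dualization produces a bilinear term, which [17] removes by setting a vector of multipliers to zero. With multiplicative uncertainty, the algorithm of [17] relies on a unimodality property. We show below that the first step can forfeit almost all of the revenue, and that the second property can fail.

The article [18] develops the additive model for several products. Later work considers other forms of robustness, such as uncertain choice models [11] and randomized prices; see Guan and Mišić [8] for a review. We know of no earlier exact polynomial algorithm for this model with overlapping routes. Its scenario set depends on the prices, and such problems are NP-hard in general [13, 15]. The known tractable cases closest to ours have a fixed uncertainty set with few budget constraints [3, 14], a fixed number of inner variables [6], or blocks of fixed dimension joined by a few variables [5]. Here the scenario set moves, and the numbers of inner variables and of coupling constraints both grow with the input.

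Our contributions are the following.

1. We give an exact formulation for every network and every continuous demand function. It adds surcharges on at most $\tau$ resources to the reference-price program. The theorem of [17] falls under the case $\tau=0$.

2. For additive uncertainty, linear demand and fixed $\tau$, polynomially many convex programs approximate the optimum to any additive accuracy, whatever the cross-price effects. With independent demands we find the exact optimum in polynomial time. We also do so for the full additive model of [17] when the number of products is fixed.

3. For multiplicative uncertainty and independent linear demands, we find the exact optimum in polynomial time when the number of routes is fixed. Cross-price effects within groups of bounded size are allowed under a concavity condition.

4. For independent linear demands, we prove that these conditions, applied to each connected component, describe all tractable classes of networks closed under deletion, unless P = NP.

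Section 2 treats additive uncertainty and Section 3 multiplicative uncertainty. Section 4 proves the dichotomy, and Section 5 concludes.

## 2 Network Pricing With Additive Uncertainty

### 2.1 The Deterministic Model

There are $n$ products, $T$ periods and $m$ resources with capacity vector $C$. The *network* is the matrix $F\in\{0,1\}^{m\times n}$, where $F_{ij}=1$ if product $j$ uses resource $i$. An *item* $k$ is a product in a given period, and $A=[F\ \cdots\ F]$ is the corresponding resource-item matrix.

Prices lie in a box $P=[p^{\min},p^{\max}]$ with $0\le p^{\min}\le p^{\max}$. The nominal demand $\bar d(p)$ is continuous. The deterministic problem maximizes $p'\bar d(p)$ over $P$ subject to $A\bar d(p)\le C$.

Demand is *linear* if $\bar d_t=a_t-B_tp_t$ in each period, with $B_t$ positive definite. It is also *independent* if every $B_t$ is diagonal. In complexity statements the data are rational and encoded in binary. Absolute values of vectors are componentwise.

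The *route* $r(k)$ of item $k$ is the set of resources it uses. The *overlap graph* has one vertex for each distinct route, and two routes are adjacent if they share a resource. The *overlap number* $\tau$ is the size of a smallest vertex cover of this graph. Once a cover $\mathcal L$ is chosen, we call its members *linking* routes and the others *local*. Each resource lies on at most one local route.

For instance, a carrier that sells any number of legs separately, together with $c$ connecting itineraries, has $\tau\le c$. The number of fare classes plays no role.

### 2.2 Description of the Uncertainty

Demand equals $\bar d(p)+w$. Given half-widths $h\ge0$ and budgets $\Delta\ge0$, the deviation $w$ belongs to

$$W=\{w:\ |w|\le h,\ |Aw|\le\Delta\}.$$

As in [17], the worst case is taken over the deviations that respect capacity:

$$V(p)=\min\{\,p'(\bar d(p)+w):\ w\in W,\ A(\bar d(p)+w)\le C\,\}. \tag{1}$$

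A vector $p\in P$ is *admissible* if (1) is feasible, and we assume that one exists. The *robust problem* is to find the maximum $V^*$ of $V(p)$ over admissible prices.

In [17], feasibility of (1) is expressed by $A\bar d(p)\le C+\Delta$. This is equivalent to admissibility for one resource with $\Delta\le\sum_kh_k$, but only necessary in a general network. The two conditions coincide on all the hard instances of Section 4.

### 2.3 The Robust Optimization Approach

For a vector of *surcharges* $\mu\ge0$, define

$$U(p,\mu)=\min_{w\in W}\big\{p'(\bar d(p)+w)+\mu'\big(A(\bar d(p)+w)-C\big)\big\}. \tag{2}$$

Let $H_r=\sum_{k:r(k)=r}h_k$. Problem $Q(\mu)$ has variables $p,y,x,D,\eta$ and reads

$$\begin{aligned}
\max\quad&\sum_k\big(p_k\bar d_k(p)-h_k|p_k-x_{r(k)}|\big)-\sum_i\Big[\Delta_i|y_i|+\mu_i\Big(C_i-\sum_{r\ni i}D_r\Big)\Big]\\
\text{s.t.}\quad&x_r=\sum_{i\in r}(y_i-\mu_i),\quad D_r=\sum_{k:r(k)=r}\bar d_k(p),\quad|\eta_r|\le H_r,\qquad\forall r,\\
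&\Big|\sum_{r\ni i}\eta_r\Big|\le\Delta_i,\quad\sum_{r\ni i}(D_r+\eta_r)\le C_i,\qquad\forall i,\\
&p\in P.
\end{aligned}\tag{3}$$

Here $x_r$ is the reference price of route $r$. Put $Y=(2m)!\,\|p^{\max}\|_\infty$.

**Theorem 2.1 (Exact Formulation)**

*(a) Let $p$ be admissible. Then $U(p,\mu)\le V(p)$ for all $\mu\ge0$, with equality for some $\mu\in[0,Y]^m$ that has at most $\tau$ nonzero entries.*

*(b) $V^*$ is the largest value of $Q(\mu)$ over such $\mu$, and the prices of a maximizing solution are optimal. This remains true if we add the bounds $|y_i|\le Y$.*

*(c) For linear demand, each $Q(\mu)$ is a convex quadratic program.*

**Proof:** (a) The inequality is weak duality. For equality, take a cover $\mathcal L$ of size $\tau$. The *total* of route $r$ is $\sum_{k:r(k)=r}w_k$. Let $\Omega\subseteq\mathbb R^{\mathcal L}$ be the set of vectors of linking totals that arise from $W$. For $\omega\in\Omega$, let $c(\omega)$ and $u_i(\omega)$ be the minima of $p'w$ and $(Aw)_i$ over the $w\in W$ with linking totals $\omega$. These functions are convex.

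One deviation attains all these minima at once. Indeed, each resource lies on at most one local route. Once $\omega$ is fixed, each local total therefore ranges over an interval that does not depend on the other local totals. Because $p\ge0$, the least cost of distributing a total over the items of a route is nondecreasing in that total. So we set every local total to the left end of its interval and distribute all totals at least cost.

Let $s=C-A\bar d(p)$ and $c^*=V(p)-p'\bar d(p)$. By the previous paragraph, the convex subsets

$$\{c<c^*\},\quad\{u_1\le s_1\},\ \dots,\ \{u_m\le s_m\}$$

of $\Omega$ have no common point. By Helly's theorem, some subfamily of at most $\tau+1$ of them has no common point. This subfamily includes the first set, since $p$ is admissible.

Hence there is a set $S$ of at most $\tau$ resources such that every $w\in W$ with $A_Sw\le s_S$ has $p'w\ge c^*$. The other capacity constraints can thus be dropped from (1). Linear programming duality gives a vector $\mu\ge0$, supported on $S$, with $U(p,\mu)=V(p)$.

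Dualizing the budget constraints in (2) gives

$$U(p,\mu)=p'\bar d(p)-\mu's+\max_y\big\{-\Delta'|y|-h'|p-A'(y-\mu)|\big\}. \tag{4}$$

The expression in (4) is piecewise linear in $(y,\mu_S)$. Its maximum over $\mu_S\ge0$ and $y$ is attained at a vertex of the arrangement of the hyperplanes $y_i=0$, $\mu_i=0$ and $(A'(y-\mu))_k=p_k$. Such a vertex solves a nonsingular system of order at most $2m$ with coefficients in $\{0,\pm1\}$. Cramer's rule bounds its coordinates by $Y$.

(b) Any total in $[-H_r,H_r]$ can be distributed over route $r$. So the constraints on $\eta$ say exactly that $p$ is admissible. The objective of (3) is the expression in (4), and the claim follows from (a). The bounds on $y$ and $\mu$ make the feasible set compact, so the maximum is attained.

(c) For fixed $\mu$, the constraints are linear. The objective is a concave quadratic minus absolute values of linear functions. □

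**Remarks:**

1. If $\tau=0$, then $\mu=0$. With one resource, eliminating $\eta$ gives the program in Theorem 2.2 of [17]. In general, $Q(0)$ is the conservative program of [17] with admissibility enforced. The use of Helly's theorem to discard constraints is classical [10]. What is specific here is the reduction to $\tau$ dimensions.

2. Problem $Q(\mu)$ is also convex for nonlinear demands such as the exponential. Suppose each $\bar d_k$ depends only on $p_k$, is twice differentiable and log-concave, and satisfies $\bar d_k'<0$ and $\bar d_k\ge h_k$. Take the demands as variables. The term of an item is $\min_{z=\pm1}[(d+zh)p(d)-zhx]$. The second derivative of $(d+zh)p(d)$ is $(2\bar d'^2-(d+zh)\bar d'')/\bar d'^3$. It is nonpositive because $0\le d+zh\le2d$ and $d\,\bar d''\le\bar d'^2$.

### 2.4 Algorithms

#### 2.4.1 Approximation by convex programs

We first show that a short list of surcharges serves all demand functions at once. Searching a grid on the few nonconvex variables of a quadratic program is an idea of Vavasis [20]. Our grid is adapted to the facets of a projection of $W$.

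**Theorem 2.2 (Approximation Scheme)** *Fix $\tau$, and let $\varepsilon,\varepsilon_0\in(0,1]$. In time polynomial in the input size, $1/\varepsilon$ and $\log(1/\varepsilon_0)$, one can compute a set $\mathcal M\subset\mathbb R^m_+$, independent of the demand function, such that*

$$\max_{\mu\in\mathcal M}U(p,\mu)\ge V(p)-\varepsilon\,h'p-\varepsilon_0\quad\text{for every admissible }p.$$

*For linear demand with arbitrary positive definite $B_t$, one can therefore find in such time an admissible $\hat p$ with $V(\hat p)\ge V^*-\varepsilon h'p^*-\varepsilon_0$, where $p^*$ is optimal.*

**Proof:** For each nonempty set $S$ of at most $\tau$ resources, let

$$K_S=\{v\in\mathbb R^S:\ v\ge A_Sw\text{ for some }w\in W\}.$$

Write this system in terms of route totals. No inequality contains two local totals, so Fourier–Motzkin elimination of all the local totals at most squares the number of inequalities. Only $\tau$ further eliminations remain. We obtain in polynomial time a description $K_S=\{v:\nu_j'v\ge b_j\ \forall j\}$ with nonzero integer vectors $\nu_j$. They are nonnegative because $K_S$ is nonempty and closed upward.

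Put $\bar\sigma=1+\max_j(\nu_j'\Delta_S-b_j)$ and $\alpha_0=\varepsilon_0/(\tau\bar\sigma)$. Consider the grid of numbers $\alpha_0(1+\varepsilon/2)^l$, $l=0,1,\dots$, up to the first one that exceeds $Y$. Let $\mathcal M$ consist of $0$ and, for each $S$, all combinations of at most $\tau$ vectors $\nu_j$ with coefficients in the grid. This set has polynomial size.

Now let $p$ be admissible, and take $\mu$ from Theorem 2.1(a). We may assume that its support $S$ is nonempty. Let $w^*$ solve (1), and let $s=C-A\bar d(p)$. Complementary slackness gives $s_S=A_Sw^*$, so the slacks $\sigma_j=\nu_j's_S-b_j$ lie in $[0,\bar\sigma]$.

Since $U(p,\mu)=V(p)$, every $w\in W$ satisfies

$$\mu'(Aw-s)\ge p'w^*-p'w\ge-2h'p.$$

Take a basic optimal dual solution $\alpha\ge0$ of $\min\{\mu_S'v:v\in K_S\}$. It has at most $\tau$ nonzero entries, and

$$\mu_S=\sum_j\alpha_j\nu_j,\qquad\sum_j\alpha_j\sigma_j\le2h'p.$$

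The first identity also gives $\alpha_j\le Y$.

Round each nonzero $\alpha_j$ up to the next grid point $\hat\alpha_j$, and let $\hat\mu\in\mathcal M$ be the resulting vector. Then $0\le\hat\alpha_j-\alpha_j\le\varepsilon\alpha_j/2+\alpha_0$. For every $w\in W$ we have $\nu_j'A_Sw\ge b_j$, and so

$$(\hat\mu-\mu)'(Aw-s)\ge-\sum_j(\hat\alpha_j-\alpha_j)\sigma_j\ge-\varepsilon h'p-\varepsilon_0.$$

By (2), this proves the first claim. For the second, solve $Q(\mu)$ for each $\mu\in\mathcal M$, which takes polynomial time [9], and keep the best solution. □

**Remark:** If $h\le\bar d/2$ on $P$, then $V^*\ge h'p^*$. If also $h'p^{\min}>0$, the choice $\varepsilon_0=\varepsilon\min(1,h'p^{\min})$ gives $V(\hat p)\ge(1-2\varepsilon)V^*$. The scheme is then fully polynomial with relative error.

#### 2.4.2 Preliminary results

The exact algorithm manipulates piecewise quadratic functions of a bounded number of variables. The ingredients are familiar: parametric quadratic programming [2], dualization of a few coupling constraints [12], overlay of arrangements [5], and enumeration of faces [19]. We prove the form that we need.

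The *cells* of a finite list of affine functions on $\mathbb R^q$ are the nonempty sets on which each function has a prescribed sign (negative, zero or positive). For fixed $q$ there are polynomially many cells. They can be listed, each with a rational point, by inserting the functions one at a time and solving linear programs.

A *table* for $f:\mathbb R^q\to[-\infty,\infty]$ is a list of rational affine functions, together with an expression for $f$ on each cell. An expression is a rational polynomial of degree at most two, or $\pm\infty$. A function is *regular* if it is concave, upper semicontinuous, never $+\infty$, and equal to $-\infty$ outside a bounded set.

**Lemma 2.3 (Operations on Tables)** *Suppose that each function involved has a bounded number of variables and is given by a table. The following can be computed in polynomial time.*

*(a) A table for an affine substitution, or for the sum of any number of functions of the same variables that never equal $+\infty$.*

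*(b) A table for $\sup_vf(\theta,v)$ if every $f(\theta,\cdot)$ is concave, and for $\inf_vf(\theta,v)$ if every $f(\theta,\cdot)$ is convex.*

*(c) A table for*

$$g(\theta,u)=\max\Big\{\sum_if_i(\theta,v_i):\ \sum_iG_i(\theta,v_i)=u\Big\},$$

*for any number of terms, if the $G_i$ are rational affine maps and every $f_i(\theta,\cdot)$ is regular.*

*(d) A rational maximizer of $f$, if $f$ attains a finite maximum.*

**Proof:** (a) Substitute into the list, or merge the lists, and recompute the cells.

(b) It suffices to treat the supremum. Partial suprema of concave functions are concave, so we may take $v$ scalar. Add to the list the function $v$ and the derivatives in $v$ of all the polynomials in the table. Each listed function that involves $v$ vanishes on the graph of an affine function $v_j(\theta)$. The new list consists of the functions that do not involve $v$ and the differences $v_j-v_l$.

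Let $\theta$ vary in one cell of the new list. The points $v_j(\theta)$ keep their order and cut the line into points and open segments. Each of these keeps its expression, and the derivative keeps its sign on each segment. The supremum is immediate if some expression is $+\infty$, or if $f(\theta,\cdot)$ is finite at no more than one point.

Otherwise, by concavity, the segments with finite values are consecutive and their derivative signs are nonincreasing. The supremum is the limit at the right end of the last increasing segment or, if there is none, at the left end of the first finite segment. The choice of segment is the same throughout the cell. The limit is $+\infty$ if that end is infinite and the derivative is nonzero. Otherwise it is the polynomial of the segment evaluated at a fixed $v_j(\theta)$.

(c) The function $g(\theta,\cdot)$ is regular, so it equals its concave biconjugate [16, Theorem 12.2]:

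$$g(\theta,u)=\inf_\lambda\Big\{\lambda'u+\sum_i\sup_{v_i}\big[f_i(\theta,v_i)-\lambda'G_i(\theta,v_i)\big]\Big\}.$$

This also holds when $g(\theta,\cdot)\equiv-\infty$. The inner suprema are never $+\infty$ and are convex in $\lambda$. Apply (b), then (a), then (b).

(d) Cells are relatively open. A maximizer is therefore a stationary point of its cell's polynomial on the affine hull of that cell. All such stationary points have the same value. For each cell, linear programming finds one inside the cell if there is any. Return the best. □

#### 2.4.3 Exact solution

Partition the products into *families* so that no $B_t$ has a nonzero entry between different families. Add to the overlap graph an edge between any two routes that occur in a common family. Let $\tau^+\ge\tau$ be the vertex cover number of the resulting graph. For independent demands, the families are singletons and $\tau^+=\tau$.

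**Theorem 2.4 (Exact Algorithm)** *Let demand be linear and uncertainty additive. If $\tau^+$ and the sizes of the families are bounded by constants, then $V^*$ and a rational optimal price vector can be computed in polynomial time. In particular, this holds in each of the following cases:*

*(i) demands are independent and $\tau$ is fixed;*

*(ii) the number of products is fixed, with arbitrary cross-price effects;*

*(iii) the number of resources is fixed and the families have bounded size.*

**Proof:** Find by enumeration a cover $\mathcal L$ of size $\tau^+$ in the enlarged graph. There are polynomially many sets $S$ of at most $\tau^+$ resources. By Theorem 2.1, it suffices, for each such $S$, to maximize (3) jointly with $\mu$, under the conditions $|y_i|\le Y$, $0\le\mu\le Y$ and $\mu_i=0$ for $i\notin S$. Put

$$z_r=(x_r,D_r,\eta_r),\qquad\theta=\big(\mu_S,(z_r)_{r\in\mathcal L}\big).$$

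The vector $\theta$ has at most $4\tau^+$ coordinates. For fixed $\theta$, the problem maximizes a continuous concave function over a polytope.

We split the problem into *atoms* of two kinds.

- A *block* $G$ consists of the items of one family in one period. Its own variable is $p_G$. Its term is $\sum_{k\in G}(p_k\bar d_k-h_k|p_k-x_{r(k)}|)$ within the price bounds, and $-\infty$ outside them. It contributes its demands to the sums that define the $D_r$.
- A *resource* $i$ has own variable $y_i$. Its term is $-\Delta_i|y_i|-\mu_i(C_i-\sum_{r\ni i}D_r)$ if $|y_i|\le Y$ and the two constraints of resource $i$ in (3) hold, and $-\infty$ otherwise. It contributes $y_i-\mu_i$ to the sum that defines $x_r$, for each $r\ni i$.

The routes touched by an atom are pairwise adjacent, so at most one of them is local. The term of an atom thus depends only on its own variable, on $\theta$, and on $z_g$ for at most one local route $g$. It has a table of bounded dimension and is regular in its own variable.

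*Local routes.* Fix a local route $g$. Apply Lemma 2.3(c) to the atoms that touch $g$, with parameter $(\theta,z_g)$. The constrained sums are their contributions to $(x_g,D_g)$ and to $(x_r,D_r)_{r\in\mathcal L}$. Set the first sum equal to $(x_g,D_g)$, call the second $u_g$, and impose $|\eta_g|\le H_g$.

This gives a table for a function $f_g(\theta;z_g,u_g)$. For fixed $\theta$, it is a partial maximum of a continuous concave function over a polytope. Hence it is regular in $(z_g,u_g)$.

*Linking routes.* Apply Lemma 2.3(c) again, with parameter $\theta$, to all the functions $f_g$ and to the atoms that touch no local route. The contribution of $f_g$ is $u_g$. Set the sum of the contributions equal to $(x_r,D_r)_{r\in\mathcal L}$, and impose the bounds on $\eta_{\mathcal L}$ and $\mu_S$.

Every term and constraint of (3) has now been included. We thus have a table for the best objective value as a function of $\theta$. Its maximum is attained by compactness, and Lemma 2.3(d) finds a maximizer $\theta^*$. The operations are nested to constant depth, so the time is polynomial. The best set $S$ gives $V^*$.

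*Prices.* Fix the best $S$ and $\theta^*$. The objective is then a strictly concave function of $p$ plus a jointly concave function, so the optimal $p$ is unique. For each block $G$, repeat the construction with $\theta=\theta^*$ and with $p_G$ as the parameter. Lemma 2.3(d) returns the $G$-part of this unique vector.

Finally, $\tau^+\le\min(n,2^m)$, which gives cases (ii) and (iii). □

### 2.5 Example

Let $T=1$ and $0<\varepsilon<1/3$. Product 1 uses resource 1, and product 2 uses resources 1 and 2, so $\tau=1$. Product 1 has fixed price $1$ and nominal demand $1$. Product 2 has price $\varepsilon q$ and nominal demand $4-q$, with $q\in[1,2]$. Take $h=(1,1)$, $\Delta=(0,1)$ and $C=(4,3)$.

Every deviation has $w_1=-w_2$, and the worst one makes $w_2$ as large as possible. The capacity of resource 2 requires $w_2\le q-1$. Hence

$$V=2-q+3\varepsilon q,$$

and $V^*=1+3\varepsilon$ is attained at $q=1$. The surcharge $\mu=(0,1-\varepsilon)$ recovers this value.

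The conservative program $Q(0)$ allows $w_2=1$. It maximizes $\varepsilon q(5-q)$ and selects $q=2$, whose true worst-case revenue is $6\varepsilon$. This is an arbitrarily small fraction of $V^*$.

Every network with $\tau\ge1$ contains this $2\times2$ pattern. The other products can be given zero demand and zero half-width, and the other resources large budgets and capacities. So $Q(0)$ is exact for all data if and only if $\tau=0$.

## 3 Network Pricing With Multiplicative Uncertainty

### 3.1 Description of the Uncertainty

We now take linear demand and let the half-widths depend on the prices:

$$h_k(p)=h_k^0+\beta_k\bar d_k(p),\qquad0\le\beta_k<1,$$

with $h(p)\ge0$ on $P$. The multiplicative model of [17] has $h^0=0$. We require revenue to be strictly concave in each extreme scenario.

**Assumption 3.1** *For every period $t$ and all signs $z_k\in\{\pm1\}$, the matrix $\operatorname{diag}(1+z_k\beta_k)\,B_t$ is positive definite, where $k$ ranges over the items of period $t$.*

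Independent demands always satisfy this assumption.

### 3.2 The Robust Optimization Approach

**Theorem 3.2 (Exact Algorithm)** *Under Assumption 3.1, if the number of routes and the sizes of the families are bounded by constants, then $V^*$ and a rational optimal price vector can be computed in polynomial time.*

**Proof:** Parts (a) and (b) of Theorem 2.1 were proved for one price vector at a time, so they hold with $h=h(p)$. In (3), $H_r$ becomes a variable, defined by the affine equation $H_r=\sum_{k:r(k)=r}h_k(p)$.

Follow the proof of Theorem 2.4, with every route declared linking and with the $H_r$ included in $\theta$. Each block now also contributes its half-widths to the sums that define the $H_r$. Since $h(p)\ge0$, the term of block $G$ within the price bounds is

$$\min_{z\in\{\pm1\}^G}\sum_{k\in G}\big[p_k\bar d_k(p)+z_kh_k(p)(p_k-x_{r(k)})\big].$$

This term has a table, because it is quadratic wherever the signs of the differences $p_k-x_{r(k)}$ are fixed. All the $x_r$ belong to $\theta$. For fixed $\theta$, Assumption 3.1 makes each expression under the minimum strictly concave in $p_G$. The term is therefore regular and strictly concave in $p_G$.

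There are no local routes. The steps for the linking routes and for the prices apply unchanged. □

### 3.3 Example

Theorem 3.1(c) of [17] asserts that, with one resource, the optimal value is a unimodal function of the reference price. This can fail even for $T=1$.

Take $\bar d(p)=1-p$ on $[0,1]$, $\beta=1/2$, $\Delta=7/24$ and ample capacity. For reference price $x$, the objective satisfies

$$(1-p)\big(p-\tfrac12|p-x|\big)-\Delta x\ \le\ \tfrac12(1-p)(p+x)-\Delta x\ \le\ \frac{(1+x)^2}{8}-\frac{7x}{24}.$$

For $0\le x\le1/3$, both inequalities are equalities at $p=(1-x)/2$. The optimal value thus decreases strictly on $[0,1/6]$ and increases strictly on $[1/6,1/3]$. A local search over $x$ is therefore not enough, and Theorem 3.2 is needed even with one resource.

## 4 The Limits of Tractability

### 4.1 The Dichotomy

A class $\mathcal N$ of networks is *hereditary* if it is closed under deleting and permuting rows and columns. A network is *connected* if its overlap graph is connected.

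**Theorem 4.1 (Dichotomy)** *Let $\mathcal N$ be hereditary. Consider the robust problem with independent linear demands and a network in $\mathcal N$.*

*(a) With additive uncertainty, the problem is solvable in polynomial time if $\tau$ is bounded over the connected networks of $\mathcal N$. Otherwise it is NP-hard.*

*(b) With multiplicative uncertainty, the problem is solvable in polynomial time if the number of routes is bounded over the connected networks of $\mathcal N$. Otherwise it is NP-hard.*

*Both hardness statements hold with at most three periods and with $h\le\bar d/2$.*

The proof, in Section 4.3, combines a list of unavoidable networks with a common reduction.

### 4.2 Preliminary Results

We use the following series of networks, indexed by $k$.

- *Hubs* (three series). Take the $k\times k$ identity matrix, its 0–1 complement, or the upper triangular matrix of ones, and replace the first row by ones.
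- *Paths.* There are $2k$ columns. Row $j$ has ones in columns $j$ and $j+1$, for $j=1,\dots,2k-1$.
- *Spiders* (three series). Fix $(e,f)\in\{(1,0),(0,1),(1,1)\}$. The columns are $o$ and $a_i,b_i$ for $i=1,\dots,k$. Leg $i$ has two rows, equal to $(e,1,1)$ and $(f,0,1)$ in columns $(o,a_i,b_i)$ and zero elsewhere.
- *Stars.* The columns are $o,a_1,\dots,a_k$, and row $i$ has ones in columns $o$ and $a_i$.

Balogh and Bollobás [1] proved the following. For every $k$, a 0–1 matrix with sufficiently many distinct columns contains, after permuting rows and columns, one of three $k\times k$ submatrices: the identity, its complement, or the upper triangular matrix of ones. The next lemma builds on this result, and is in the spirit of the lists of unavoidable graphs in [4].

**Lemma 4.2 (Unavoidable Networks)** *Let $\mathcal N$ be hereditary.*

*(a) If $\tau$ is unbounded over its connected networks, then $\mathcal N$ contains a whole series of hubs, paths or spiders.*

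*(b) If the number of routes is unbounded over its connected networks, then $\mathcal N$ contains a whole series of hubs, paths or stars.*

**Proof:** There are finitely many series, and each member of a series is a submatrix of the next. It suffices to find arbitrarily large members.

Suppose first that a resource can lie on arbitrarily many routes. Apply the theorem of [1] to the columns of those routes. Replacing the first row of the resulting submatrix by the row of that resource gives a hub. We may therefore assume that every resource lies on at most $\kappa$ routes, for some constant $\kappa$.

We are also done if the overlap graphs contain arbitrarily long induced paths. Choose a resource shared by each pair of consecutive routes. It lies on no third route of the path, so we obtain a path network. Assume from now on that induced paths have bounded length. Then a connected induced subgraph with many vertices has a vertex of large degree.

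(a) We claim that for every $l$ some overlap graph contains distinct vertices $o,a_i,b_i$, $i\le l$, with edges $oa_i$ and $a_ib_i$. The non-leaves of a depth-first search tree form a vertex cover, so they can be arbitrarily numerous. If a vertex has $l$ children that are not leaves, the claim holds. Otherwise the tree can be arbitrarily deep, and the graph contains a long path.

Some vertex $o$ of this path has at least $2l+2$ neighbors on it. Discard the predecessor of $o$ and the last vertex of the path. Take every second remaining neighbor as an $a_i$, and its successor on the path as $b_i$. This proves the claim.

For each $i$, choose a resource shared by $o$ and $a_i$. If it lies on $b_i$, choose a second resource that lies on exactly one of the distinct routes $a_i,b_i$. If it does not, choose a second resource that lies on both. After possibly exchanging the two rows and the names $a_i,b_i$, these resources read $(e,1,1)$ and $(f,0,1)$ in columns $(o,a_i,b_i)$, with $(e,f)\ne(0,0)$.

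Say that two legs conflict if a resource chosen for one lies on a route of the other. The resources of a leg meet at most $2\kappa$ other legs, so the conflict graph has average degree at most $4\kappa$. It has an independent set of size at least $l/(4\kappa+1)$. At least a third of these legs have the same $(e,f)$, and they form a spider.

(b) Some route $o$ has arbitrarily many neighbors $a_i$. Choose a resource shared by $o$ and each $a_i$, and remove conflicts as above. This gives a star. □

**Lemma 4.3 (Embedding)** *Let $M\in\{0,1\}^{m\times n}$ have full row rank, and let $E$ be a set of rows that together have a one in every column. Let $\gamma,\ell\in\mathbb Z^n_+$ be nonzero, and define*

$$\phi(v)=\min\{\gamma'|\omega|:\ M\omega=v\}.$$

*One can construct in polynomial time a number $v_0$ and a three-period instance on $M$, with independent linear demands, such that*

$$\max_{|\xi|\le\ell,\ M_E\xi=0}\phi(M\xi)-\frac14\ \le\ V^*-v_0\ \le\ \max_{|\xi|\le\ell}\big[\phi(M\xi)-\|M_E\xi\|_1\big]. \tag{5}$$

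*Its uncertainty is both additive and multiplicative, with $h\le\bar d/2$.*

**Proof:** Let $K$ be the set of rows outside $E$, and let $\mathbf 1$ denote a vector of ones. Put

$$\Lambda=m!\,\|\gamma\|_1,\quad H=m!\,m\,\|\ell\|_1,\quad N=4\|\ell\|_2^2,\quad\pi=\Lambda\big((m+1)M_E'\mathbf 1-M_K'\mathbf 1\big).$$

The function $\phi$ is a seminorm. By Cramer's rule, $\phi(v)$ is attained at a basic solution with $\|\omega\|_\infty\le m!\,\|v\|_1$. Hence $\phi(v)\le\Lambda\|v\|_1$. Since $E$ covers every column, $\pi_j\ge2\Lambda>\gamma_j$.

In the first two periods, product $j$ has the fixed prices $\pi_j+\gamma_j$ and $\pi_j-\gamma_j$. In both, its nominal demand is $2H$ and its half-width is $H$. In the third period there is no uncertainty, its price is $\pi_j+1-\xi_j/N$ and its demand is $N+\xi_j$, where the seller chooses $\xi_j\in[-\ell_j,\ell_j]$. This is a multiplicative instance too, with $\beta=1/2$ in the first two periods and $\beta=0$ in the third. Set $\Delta_i=0$ on $E$ and $\Delta_i=H$ on $K$. Let $C$ be the nominal consumption at $\xi=0$.

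The cheapest way to split a total deviation $\omega_j\in[-2H,2H]$ between the first two periods costs $\pi_j\omega_j+\gamma_j|\omega_j|-2H\gamma_j$. The third-period revenue is $N(\pi_j+1)+\pi_j\xi_j-\xi_j^2/N$. Collect the constants in $v_0$, and put $s=-M(\xi+\omega)$. The constraints of (1) become

$$|\omega|\le2H,\qquad M_E\omega=0,\qquad|M_K\omega|\le H,\qquad s\ge0.$$

In particular, $s_E=-M_E\xi$. By the definition of $\pi$, the revenue equals

$$v_0+\gamma'|\omega|+\Lambda\|s_K\|_1-(m+1)\Lambda\|s_E\|_1-\|\xi\|_2^2/N. \tag{6}$$

Admissibility requires $M_E\xi\le0$. Given such a $\xi$, let $v_E=0$ and $v_K=-M_K\xi$, and take a basic solution $\omega$ that attains $\phi(v)$. It is feasible by the choice of $H$, and it has $s_K=0$. Moreover,

$$\gamma'|\omega|=\phi(v)\le\phi(M\xi)+\Lambda\|M_E\xi\|_1.$$

Substituting in (6) gives the upper bound in (5). This also shows that admissibility is equivalent to $M_E\xi\le0$, which is the condition $A\bar d\le C+\Delta$.

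If $M_E\xi=0$, every feasible $\omega$ satisfies

$$\gamma'|\omega|\ge\phi(M\xi+s)\ge\phi(M\xi)-\Lambda\|s_K\|_1.$$

Since $\|\xi\|_2^2/N\le1/4$, the lower bound follows from (6). □

### 4.3 Proof of the Dichotomy

With independent demands, the problem separates over the components of the overlap graph, and each component belongs to $\mathcal N$. The positive statements follow from Theorems 2.4 and 3.2.

For hardness we reduce from PARTITION, which is NP-complete [7]. Given positive integers $g_1,\dots,g_k$ with sum $\Gamma$, it asks for signs $\sigma_i\in\{\pm1\}$ with $\sum_i\sigma_ig_i=0$. If there are none, then every $u\in[-1,1]^k$ satisfies

$$\sum_ig_i(1-|u_i|)+\Big|\sum_ig_iu_i\Big|\ge1, \tag{7}$$

because the left side is at least $|\sum_i\sigma_ig_i|$ when $\sigma$ is a sign vector of $u$.

Define

$$\psi(u)=\min_{|\theta|\le1}\sum_ig_i|u_i-\theta|,\qquad u\in[-1,1]^k.$$

The minimum is unchanged if $\theta$ ranges over $\mathbb R$. If $\sigma$ solves PARTITION, then $\psi(\sigma)=\Gamma$. If there is no solution, average the value at $\theta=0$ with the smaller of the values at $\theta=\pm1$. By (7),

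$$\psi(u)\le\frac12\Big[\sum_ig_i|u_i|+\Gamma-\Big|\sum_ig_iu_i\Big|\Big]\le\Gamma-\frac12. \tag{8}$$

By Lemma 4.2, it remains to treat four kinds of network.

*Hubs.* These matrices are invertible. Two are triangular, and in the third, subtracting the other rows from the first gives unit vectors. Apply Lemma 4.3 with $E$ the first row, $\gamma=\mathbf 1$ and $\ell=g$. Then $\phi(M\xi)=\|\xi\|_1$ and $M_E\xi=\sum_i\xi_i$. A solution of PARTITION gives $V^*-v_0\ge\Gamma-1/4$. Otherwise, (5) and (7) with $\xi_i=g_iu_i$ give $V^*-v_0\le\Gamma-1$.

*Paths.* Let $E$ be the odd rows, and mark the even columns. The matrix has full row rank, and its kernel is spanned by an alternating vector.

*Spiders.* Use $k+1$ legs. Let $E$ contain the first row of every leg and both rows of the last leg. It covers column $o$ because $(e,f)\ne(0,0)$. The matrix has full row rank, and its kernel is spanned by the vector with entries $1$, $f-e$ and $-f$ in columns $o$, $a_i$ and $b_i$. In each leg $i\le k$, mark $b_i$ if $f=1$ and $a_i$ if $f=0$.

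For both paths and spiders, the kernel vector takes the same nonzero value on the $k$ marked columns. Give these columns the weights $\gamma$ equal to $g_1,\dots,g_k$, give the others weight zero, and let $\ell=\mathbf 1$. Then $\phi(M\xi)=\psi(u)$, where $u$ is the marked part of $\xi$. Every $u\in[-1,1]^k$ extends to a vector $\xi$ with $|\xi|\le\ell$ and $M_E\xi=0$: put $-u_i$ in the column paired with the $i$-th marked one, and zero elsewhere. By (5) and (8), $V^*-v_0\ge\Gamma-1/4$ if PARTITION has a solution, and $V^*-v_0\le\Gamma-1/2$ otherwise. This completes the proof of (a).

*Stars.* This case arises only in (b). Take two periods, $\Delta=0$, ample capacities, $\beta=1/2$ and $H=72\Gamma$.

Product $o$ has fixed price $\Gamma$ and nominal demand $2$ in the first period, and no demand in the second. In the first period, product $a_i$ has price $g_i(2-3u_i/H)$ and nominal demand $2(H+u_i)$, where the seller chooses $u_i\in[-1,1]$. In the second, it has fixed price $0$ and nominal demand $2H$.

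If the deviation of $o$ is $\theta\in[-1,1]$, the two deviations of $a_i$ sum to $-\theta$. The worst case makes the first of them as small as possible, namely $\max(-H-u_i,-H-\theta)$. The revenue from $a_i$ is then

$$g_i(2-3u_i/H)\big(H+u_i+(u_i-\theta)^+\big)=g_i\big(2H+|u_i-\theta|-\theta\big)+\rho_i,$$

with $|\rho_i|\le9g_i/H$. The revenue from $o$ is $\Gamma(2+\theta)$, which cancels the terms linear in $\theta$. Hence the worst-case revenue is within $1/8$ of $2\Gamma(H+1)+\psi(u)$. The gap of $1/2$ in (8) again decides PARTITION. □

**Remark:** Stars have $\tau=1$. They therefore separate the two models: pricing on stars is polynomial under additive uncertainty and NP-hard under multiplicative uncertainty.

## 5 Conclusions

The reference-price formulation extends exactly to every network once at most $\tau$ resources carry a surcharge. For independent linear demands and hereditary classes of networks, we have located the boundary of tractability. Additive uncertainty requires a bounded overlap number in each component, and multiplicative uncertainty requires a bounded number of routes in each component.

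Three limitations remain. The degree of the exact algorithms grows quickly with the parameters, so they are mainly of theoretical interest. Our reductions prove weak NP-hardness and do not rule out approximation schemes on the hard classes. Finally, for additive uncertainty with fixed $\tau\ge1$ and unrestricted cross-price effects, we have an approximation scheme but have not determined the complexity of exact solution.
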